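# Stability of Hierarchical AoII over a Noisy Control Channel: The Exact Limits of Feedback Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchical Age of Incorrect Information (AoII) of Xu et al. grows exponentially in severe states, so its average is finite only for small enough growth constants. Their stability conditions assume an error-free control channel. We determine what is possible when the feedback is noisy. A gateway schedules $M$ identical sources over one lossy channel with exponential transmission times. After each transmission, the receiving side, which knows which source was served, returns one symbol over a discrete memoryless channel $W$. We give necessary and sufficient stability conditions, optimized over all schedulers and all feedback codes, in two scenarios: 1) every source has its own monitor; 2) all sources share one monitor. If $W$ has positive entries and two distinct rows, the largest tolerable growth constant is $\Theta(1/M)$ in the first scenario and $\Theta(1)$ in the second. Recovering the whole error-free stability region then takes $\Theta(M)$ control symbols per transmission in the first scenario and $O(1)$ in the second.

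## I. Introduction

Freshness in status update systems is commonly measured by the Age of Information (AoI), which can be analyzed with stochastic hybrid systems [1]. The Age of Incorrect Information (AoII) [2] also accounts for content: it grows only while the monitor is wrong. Xu, Li, Zhang, Song and Xu [3] made its growth hierarchical. A mild mismatch ages linearly. A severe one ages exponentially, with constant $k_1$ while the source waits and $k_2\ge k_1$ while it transmits.

The average of such an age can be infinite. Consider one source with sampling rate $\lambda$, service rate $\mu$ and loss probability $p_e=1-p_c$. The main condition of [3, Theorem 2] is
$$(\lambda-k_1)(\mu-k_2)>p_e\lambda\mu,$$
with both factors positive. It implies
$$k_2<p_c\mu. \tag{1}$$
The authors of [3] suggest looking for bounds in systems with many sources. Their model sends all feedback over an error-free control channel.

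With such feedback and a central scheduler, the number of sources does not affect stability. Liu et al. [4] proved the corresponding fact for remote estimation: when the scheduler knows the ages, only the most unstable plant matters. With noisy feedback, however, a source can age unnoticed while the others are served.

Zhao and Kadota [5] treat scheduling with imperfect knowledge of a linear AoI. Sahai and Şimşek [6] and Draper and Sahai [7] protect acknowledgements by coding, to improve the error exponent of a single link. Our problem differs from these in two ways:

1) The cost is exponential, so stability is decided by rare runs of misleading feedback.

2) The feedback steers a scheduler among many sources, and we optimize the scheduler and the feedback code together.

To our knowledge, the stability region of this problem has not been determined before. For $M$ identical, centrally scheduled sources, our contributions are as follows.

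- **Separate monitors.** Theorem 1 gives the exact region in closed form for every $W$. If $W$ has positive entries, every code is limited to $k_1=O(1/M)$, however weak the noise. Corollary 1 gives the sharp constant.
- **A common monitor.** Theorem 2 gives the exact region for every $W$. For binary inputs it reduces to $M$ explicit inequalities. If $W$ has two distinct rows, the region contains a nonempty open set that does not depend on $M$.
- **The cost of error-free feedback.** For $W$ with positive entries and two distinct rows, recovering all of (1) takes $\Theta(M)$ control symbols per transmission with separate monitors and $O(1)$ with a common monitor (Corollary 4).

The proofs build on older ideas. Using power sums of likelihoods as potentials, and splitting ranked hypotheses among channel inputs, go back to the feedback codes of Berlekamp [8] and Zigangirov [9]. Our scheduler's statistic is an information state in the sense of risk-sensitive control [10].

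## II. System Model

### A. Model Assumptions

*1) Sources.* There are $M\ge2$ independent sources. As in [3], each is sampled at Poisson rate $\lambda$, a sample changes the content with probability $p>0$, and old content never recurs. The changes of a source thus form a Poisson process of rate $\nu=p\lambda$.

*2) Transmission.* A gateway stores the latest sample of every source and serves at most one source at a time. It may resend, switch sources or idle. A new sample of the source in service replaces the packet being sent. Each ring of a rate-$\mu$ Poisson clock completes the transmission in progress, if there is one. A completed transmission is decoded with probability $p_c=1-p_e\in(0,1)$, independently of everything else.

*3) Control channel.* After each completion, one symbol from a finite alphabet $\mathcal A$ is sent to the gateway, without delay, over a memoryless channel $W(y|a)$ with finite output alphabet. We write $W_a$ for the row $W(\cdot|a)$. The receiving side knows which source each completed transmission belonged to, even if decoding failed. There are two scenarios.

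- With *separate monitors*, the symbol is chosen by the monitor of the source just served. It knows the decoding outcomes of that source only.
- With a *common monitor*, the symbol may depend on the decoding outcomes of all sources.

The gateway sees the samples, the completion times and the control outputs, but not the decoding outcomes. A *scheme* consists of a causal scheduler and a causal feedback code. Both may use unlimited memory and private or shared randomness.

### B. Basic Settings of Hierarchical AoII

We use Hierarchy Scheme 2 of [3]. Each source starts *matched*. A content change makes a matched source *mild*. A further change, or a failed transmission of that source, makes a mild source *severe*. A decoded update makes the source matched and resets its AoII $x_i$ to zero. Between these events,
$$\dot x_i=\begin{cases}0,&\text{matched},\\ 1,&\text{mild},\\ k_1x_i,&\text{severe and not in service},\\ k_2x_i,&\text{severe and in service},\end{cases}$$
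where $0<k_1\le k_2$. Unlike in [3], a mild source may have to wait for service.

Put $\delta=k_2-k_1$ and
$$G_i(s,t)=\exp\big(k_1(t-s)+\delta\cdot\text{service time of } i\text{ in }(s,t]\big).$$
Let $w_i(t)=G_i(s,t)$, where $s$ is the last decoding time of source $i$, or $0$ if there is none. The logarithmic derivative of $x_i+1/k_1$ never exceeds that of $w_i$. Hence
$$x_i(t)\le w_i(t)/k_1. \tag{2}$$

### C. Stability Analysis: Fundamentals

**Definition 1.** A scheme is *stable* if
$$J=\limsup_{T\to\infty}\frac1T\int_0^T\sum_i\mathrm E[x_i(t)]\,dt<\infty.$$
The pair $(k_1,k_2)$ is *stabilizable* if some scheme is stable.

Throughout, $0^0=1$. For $\alpha\in[0,1]$ and a probability vector $\theta$ on the sources, define the minimal Hellinger transforms
$$h(\alpha)=\min_{a,b\in\mathcal A}\sum_yW(y|a)^{1-\alpha}W(y|b)^{\alpha},\qquad H(\theta)=\min_{\mathbf a\in\mathcal A^M}\sum_y\prod_iW(y|a_i)^{\theta_i}.$$
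Both are at most 1.

We often use the following fact. For nonnegative constants $b_i$, the function $\theta\mapsto\prod_i b_i^{\theta_i}$ is convex and upper semicontinuous on the nonnegative orthant. Indeed, it is the exponential of a linear form on one face of the orthant and zero elsewhere. Finite sums of such functions have the same properties.

Our first tool is a lower bound that applies to every scheme.

**Lemma 1.** *Fix a probability vector $\theta$. Put $c_j=p_e^{\theta_j}h(\theta_j)$ for separate monitors and $c_j=p_e^{\theta_j}H(\theta)$ for a common monitor. If*
$$k_1+\theta_j\delta\ge\mu(1-c_j)\quad\text{for all }j, \tag{3}$$
*then no scheme is stable. This holds even if the monitors are told everything the gateway knows.*

The proof appears in Appendix A. Taking $\theta=(1,0,\dots,0)$ shows that (1) is necessary in both scenarios.

The second tool builds schedulers. Divide time into *rounds* of $N$ back-to-back transmissions, each round specified by an action $u$ from a finite set. The *record* $\xi$ of a round consists of its $N$ durations and the control outputs at a fixed set of positions. Let $\tau$ be the total duration.

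Let $d\xi$ be the product of the law of the durations and counting measure on the outputs. Let $P(\xi)$ be the conditional density of $\xi$ given the earlier records. The gateway computes from its records a nonnegative vector $R=(R_\sigma)$, with a finite index set, such that at the start of each round
$$\sum_i\mathrm E[w_i\mid\text{records}]\le|R|:=\sum_\sigma R_\sigma. \tag{4}$$

**Lemma 2.** *Let $k_2<\mu$, and let functions $0\le\Gamma^u_\sigma(\xi)\le e^{k_2\tau}$ be given. Suppose that for every probability vector $\vartheta$, some action $u$ satisfies*
$$\int\prod_\sigma\Gamma^u_\sigma(\xi)^{\vartheta_\sigma}\,d\xi<1. \tag{5}$$
*Then there are $\zeta\in(0,1/2]$ and a rule $R\mapsto u(R)$ with the following property. If a statistic obeys (4), and for some constant $C$ its update $R\to R'$ always satisfies*
$$P(\xi)R'_\sigma\le\Gamma^u_\sigma(\xi)R_\sigma+e^{k_2\tau}(\zeta|R|+C), \tag{6}$$
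*then the rule applied to that statistic is stable.*

The proof appears in Appendix B.

## III. Stability Analysis with Separate Monitors

### A. The Stability Region

**Theorem 1.** *With separate monitors, $(k_1,k_2)$ is stabilizable if and only if $k_2<p_c\mu$ and*
$$\frac{(M-1)k_1+k_2}{M}<\mu\Big(1-p_e^{1/M}h(1/M)\Big). \tag{7}$$

The proof appears in Appendix C. The quantity $-M\ln h(1/M)$ is the largest Rényi divergence of order $1-1/M$ between two rows of $W$. For an error-free channel with at least two inputs, $h(1/M)=0$, and the region is (1) for every $M$.

The code that attains the region is simple. Let $(a,b)$ attain $h(1/M)$. The gateway serves sources in bursts of $n$ transmissions. The monitor sends $b$ until its first decoding in the burst, and $a$ from that decoding on.

### B. Many Sources

Let $C_1=\max_{a,b}D(W_a\|W_b)$, where $D$ is the Kullback–Leibler divergence. This is the constant in Burnashev's error exponent [11].

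**Corollary 1.** *Suppose that all entries of $W$ are positive. Every stable scheme with separate monitors satisfies*
$$(M-1)k_1+k_2<\mu\big(\ln(1/p_e)+C_1\big).$$
*For fixed $k_2<p_c\mu$ and $M\to\infty$, the supremum of the stabilizable $k_1$ is*
$$\frac{\mu\big(\ln(1/p_e)+C_1\big)-k_2+o(1)}{M}.$$

*Proof.* Jensen's inequality gives $h(\alpha)\ge e^{-\alpha C_1}$. Differentiating at zero gives $h(\alpha)=1-\alpha C_1+o(\alpha)$. Substitute each into (7), using $1-e^{-v}\le v$ for the first claim. ∎

Intuitively, a monitor can report trouble only when it is served. Some source receives at most a $1/M$ share of the transmissions. Losing one of them while imitating normal feedback reduces the probability of the history by only a bounded factor.

*Remark 1.* Suppose the monitors send uncoded acknowledgements, $b$ for failure and $a$ for success. Put $Q=p_cW_a+p_eW_b$ and $c(\alpha)=\sum_yQ(y)^{1-\alpha}(p_eW_b(y))^\alpha$. The region is then that of Theorem 1 with $c(1/M)$ in place of $p_e^{1/M}h(1/M)$. Appendix C also covers this case, which we use as a baseline.

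## IV. Stability Analysis with a Common Monitor

### A. The Stability Region

A common monitor can use every control symbol to report on any source. Write $\theta_{\max}=\max_i\theta_i$.

**Theorem 2.** *With a common monitor, $(k_1,k_2)$ is stabilizable if and only if every probability vector $\theta$ on the sources satisfies*
$$k_1+\theta_{\max}\delta<\mu\Big(1-p_e^{\theta_{\max}}H(\theta)\Big). \tag{8}$$

The proof appears in Appendix D. In the construction, the monitor keeps a pointer to the source it is waiting for. The gateway tracks the pointer, weighting each possibility by the AoII it would entail. It repeatedly chooses a source to serve and a map from pointer values to channel inputs. The choice is announced through the order of a few transmissions, so no additional forward channel is needed.

### B. Closed-Form Conditions

For $\mathcal A=\{0,1\}$, put $z(\alpha)=\sum_yW(y|0)^{1-\alpha}W(y|1)^\alpha$.

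**Corollary 2.** *If $W$ has two inputs, the condition of Theorem 2 is equivalent to*
$$\frac{(m-1)k_1+k_2}{m}<\mu\Big(1-p_e^{1/m}\min_{l\in\{0,\dots,m\}}z(l/m)\Big),\qquad m=1,\dots,M. \tag{9}$$

In (7), the feedback separates one source from all the others. In (9), it may split the sources in any proportion.

Let $h_*=\inf_\alpha h(\alpha)$. Then $-\ln h_*$ is the largest Chernoff information between two rows of $W$. In particular, $h_*<1$ whenever two rows differ.

**Corollary 3.** *For any $W$, a pair with*
$$k_2<p_c\mu,\qquad k_1<\mu(1-h_*)$$
*is stabilizable with a common monitor for every $M$. If $W$ has two inputs and $k_1>\mu(1-h_*)$, the pair is not stabilizable once $M$ is large enough.*

### C. The Cost of Error-Free Feedback

**Corollary 4.** *Let $W$ have positive entries and two distinct rows, and allow $\ell$ uses of $W$ after each completion. With separate monitors, all pairs satisfying (1) are stabilizable if and only if*
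$$\ell\ge\frac{(1-1/M)\ln(1/p_e)}{\ln(1/h(1/M))}=(1+o(1))\,\frac{M\ln(1/p_e)}{C_1}.$$
*With a common monitor, $\ell=\lceil\ln(1/p_e)/\ln(1/h_*)\rceil$ suffices for every $M$.*

The derivations of Corollaries 2–4 appear in Appendix E.

## V. Numerical Results

Let $\mu=1$, $p_e=0.3$ and $k_1=k_2=k$. Let $W$ be binary symmetric with crossover probability $0.01$. The table gives the supremum of the stabilizable $k$, evaluated from the formulas above.

| Feedback | $M=2$ | $M=5$ | $M=10$ | $M=100$ | $M=1000$ |
|---|---|---|---|---|---|
| None | 0.452 | 0.214 | 0.113 | 0.0120 | 0.00120 |
| Uncoded | 0.654 | 0.463 | 0.293 | 0.0370 | 0.00379 |
| Best code, separate monitors | 0.700 | 0.670 | 0.432 | 0.0554 | 0.00569 |
| Best code, common monitor | 0.700 | 0.700 | 0.700 | 0.700 | 0.700 |

Here $h_*\approx0.199<p_e$. One noisy bit per transmission therefore gives a common monitor the whole error-free region for every $M$. With separate monitors and $M=1000$, the best code tolerates less than one percent of the error-free growth constant.

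## VI. Discussions and Conclusions

With error-free feedback, the single-source limit (1) is attainable for any number of scheduled sources. Theorems 1 and 2 show exactly how much of it remains over a noisy control channel, including the boundary of the region. For control channels with positive entries and two distinct rows, the dependence on $M$ is decided by whether the feedback of different sources can be encoded together.

Our results concern finiteness of the average. The constructions use long rounds near the boundary, and we make no claim that their average AoII is close to the minimum. We have also not treated unequal sources or the random-access collision model of [3].

## Appendix A: Proof of Lemma 1

Let $O_i(s,t)$ be the event that no update of source $i$ is decoded in $(s,t]$. Let $\mathcal G_s$ be generated by the full history up to $s$, all samples at all times, and all auxiliary randomness of the scheme.

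**Step 1: long outages keep their weight.** We show that for $s\le t$,
$$\sum_i\theta_i\,\mathrm E\big[G_i(s,t)\mathbf 1_{O_i(s,t)}\mid\mathcal G_s\big]\ge1. \tag{10}$$

Condition on $\mathcal G_s$. Let $\omega=((t_1,y_1),\dots,(t_n,y_n))$ list the completion times and control outputs in $(s,t]$. The scheduler's decision at any time is a function of the earlier part of $\omega$. Hence $G_i=G_i(s,t)$ and the set $B\subset(s,t]$ of busy times are functions of $\omega$.

The density of $\omega$ jointly with the event $O_i(s,t)$ is
$$f_i(\omega)=e^{-\mu|B|}\prod_{r=1}^n\mu\,q_i(y_r\mid\omega_{<r},t_r).$$
Here $q_i(y\mid\cdot)$ is the probability that the completion produces output $y$ and does not deliver source $i$. It is conditional on the earlier part of $\omega$ and on no delivery of $i$ since $s$.

Put $g(y)=\prod_iq_i(y)^{\theta_i}$. We claim that whenever source $j$ is in service,
$$c_j\le\sum_yg(y)\le1. \tag{11}$$
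The upper bound is the AM–GM inequality. For the lower bound, each $q_i$ with $i\ne j$ is a mixture of rows of $W$, and $q_j$ is $p_e$ times such a mixture. The sum in (11) is concave in each mixture, so its minimum is attained at single rows. This gives $p_e^{\theta_j}H(\theta)$.

With separate monitors, the joint likelihood of the decoding outcomes and $\omega$ has one factor per source. For fixed $\omega$, each factor depends only on the outcomes of its own source. This remains true when the monitors see the past of $\omega$. The outcome sequences of different sources are therefore conditionally independent given that past. So all $q_i$ with $i\ne j$ are the same mixture, and concavity gives $p_e^{\theta_j}h(\theta_j)$. This proves (11).

Now run the scheduler on a different marked point process, in which a completion with output $y$ has intensity $\mu g(y)$ at busy times. By (11), this process does not explode. It never reaches a history at which some $f_i$ with $\theta_i>0$ vanishes, so the $q_i$ are defined wherever they are needed. Its density is
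$$\exp\Big(-\int_B\mu\sum_yg(y)\,dv\Big)\prod_{r=1}^n\mu g(y_r).$$

Write $\tilde{\mathrm E}$ for its expectation and $j(v)$ for the source served at time $v$. By AM–GM, the left side of (10) is at least
$$\int\prod_i(G_if_i)^{\theta_i}d\omega=\tilde{\mathrm E}\exp\Big(k_1(t-s)+\int_B\Big[\theta_{j(v)}\delta-\mu+\mu\sum_yg(y)\Big]dv\Big).$$
The exponent is nonnegative by (3) and (11). This proves (10).

**Step 2: a stable scheme often refreshes all sources.** Suppose that $J<\infty$. Put $A=4(J+1)$ and let $t\ge T>2A$. Consider the event
$$O_i(t-T,t)\cap\{x_i(t)<A\}.$$

Except with probability $e^{-\nu T/2}$, source $i$ changes in $(t-T,t-T/2]$. On the event, its current mismatch then began with a change at some time $t-v$, where $v\ge T/2$. Since $x_i(t)<A$, the mild stage lasted less than $A$.

That stage lasted at least the time $\Delta$ from the change to the next ring or the next change of source $i$. Hence $\Delta e^{k_1(v-A)}<A$. The gap following a change is exponential with rate $\nu+\mu$. Summing over changes, the event has probability at most
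$$e^{-\nu T/2}+\int_{T/2}^\infty\nu(\nu+\mu)Ae^{-k_1(v-A)}\,dv.$$
Fix $T$ so that this is at most $1/(4M)$.

There are arbitrarily large $t$ with $\sum_i\mathrm E[x_i(t)]\le J+1$. At such a time, Markov's inequality and the preceding bound show that, with probability at least $1/2$, every source is decoded in $(t-T,t]$. Choose such times $t_1<t_2<\cdots$ with gaps larger than $T+1$.

**Step 3: the weights accumulate.** Let $E_r$ be the event that:

- every source is decoded in $(t_r-T,t_r]$;
- in $(t_r,t_r+1]$ the clock does not ring and every source changes at least twice;
- no two of the rings and changes in $(t_r-T,t_r+1]$ lie within $\eta$ of each other.

The second condition is independent of the first and has a fixed probability $\kappa>0$. The third fails with probability at most $(M\nu+\mu)^2(T+1)\eta$. For small $\eta>0$, therefore, $\Pr(E_r)\ge\kappa/4$ for all $r$.

On $E_r$, every source is severe at time $t_r+1$ and has AoII at least $\eta$. By (10), for $t\ge t_r+1$,
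$$\sum_i\mathrm E\big[x_i(t);\,E_r\cap O_i(t_r+1,t)\big]\ge\eta\kappa/4.$$
For fixed $i$ and $t$, these events are disjoint in $r$, because they place the last decoding of $i$ in disjoint windows. Summing over $r$ gives $\sum_i\mathrm E[x_i(t)]\to\infty$. This contradicts $J<\infty$. ∎

## Appendix B: Proof of Lemma 2

For $\varepsilon\in(0,1]$, define
$$F_\varepsilon(\vartheta)=\min_u\int\Big(\sum_\sigma\vartheta_\sigma(\Gamma^u_\sigma)^\varepsilon\Big)^{1/\varepsilon}d\xi.$$
The integrand is at most $e^{k_2\tau}$, which is integrable because $k_2<\mu$. Thus $F_\varepsilon$ is continuous.

As $\varepsilon\downarrow0$, the power mean decreases to the geometric mean. By (5), the open sets $\{F_\varepsilon<1\}$ increase and cover the simplex. Compactness gives one $\varepsilon$ with $\beta:=\max F_\varepsilon<1$.

Let $V(R)=(\sum_\sigma R_\sigma^\varepsilon)^{1/\varepsilon}$. This function is continuous, increasing and homogeneous of degree one, and $V(R)\ge|R|$. For $R\ne0$, let $u(R)$ attain $F_\varepsilon$ at $\vartheta_\sigma=R_\sigma^\varepsilon/V(R)^\varepsilon$. With $\circ$ denoting the coordinatewise product,
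$$\int V(\Gamma^{u(R)}\circ R)\,d\xi\le\beta V(R).$$

Let $\Omega$ be the modulus of continuity of $V$, in the maximum norm, on the cube with coordinates in $[0,2]$. Choose $\zeta\in(0,1/2]$ so that
$$\beta':=\beta+\Omega(2\zeta)\int e^{k_2\tau}d\xi<1.$$

By homogeneity, $\mathrm E[V(R')\mid\text{records}]=\int V(P(\xi)R')\,d\xi$. If $|R|\ge C/\zeta$, dividing (6) by $e^{k_2\tau}|R|$ shows that
$$V(P(\xi)R')\le V(\Gamma^u\circ R)+e^{k_2\tau}|R|\,\Omega(2\zeta).$$
If $|R|<C/\zeta$, then (6) bounds the conditional expectation by a constant $C'$. In both cases,
$$\mathrm E[V(R')\mid\text{records}]\le\beta'V(R)+C'.$$

Let round $r$ start at time $T_r$ with statistic $R^{(r)}$, and put $v_r=\mathrm E[V(R^{(r)});T_r\le T]$. Then
$$v_{r+1}\le\beta'v_r+C'\Pr(T_r\le T).$$
Since $\sum_r\Pr(T_r\le T)\le1+\mu T$, we obtain $\sum_rv_r=O(1+T)$.

The integral of $w_i$ over round $r$ is at most $w_i(T_r)e^{k_2\tau}/k_2$, and $\tau$ is independent of the past. Now (2) and (4) give $J<\infty$. ∎

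## Appendix C: Proof of Theorem 1

*1) Necessity.* Apply Lemma 1 with $\theta=(1,0,\dots,0)$ and with uniform $\theta$.

*2) Sufficiency.* Use the code of Section III-A. Action $j$ is a burst of $n$ transmissions of source $j$, and all outputs are recorded. Their law does not depend on earlier rounds:
$$P(\mathbf y)=p_e^nW_b^{\otimes n}(\mathbf y)+\sum_{r=0}^{n-1}p_e^rp_c\,\big(W_b^{\otimes r}\otimes W_a^{\otimes(n-r)}\big)(\mathbf y).$$

Take $R_i=\mathrm E[w_i\mid\text{records}]$ and
$$\Gamma^j_i=e^{k_1\tau}P(\mathbf y)\quad(i\ne j),\qquad\Gamma^j_j=e^{k_2\tau}p_e^nW_b^{\otimes n}(\mathbf y).$$
If source $j$ is decoded during the burst, it ends with $w_j\le e^{k_2\tau}$. Hence (6) holds with $C=1$ and any $\zeta$.

Given $\vartheta$, choose $j$ with $\alpha:=\vartheta_j\ge1/M$. The integral in (5) equals
$$\Big(\frac{\mu}{\mu-k_1-\alpha\delta}\Big)^n\sum_{\mathbf y}P(\mathbf y)^{1-\alpha}\big(p_e^nW_b^{\otimes n}(\mathbf y)\big)^\alpha. \tag{12}$$
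Put $\rho(\alpha)=p_e^\alpha\sum_yW_a(y)^{1-\alpha}W_b(y)^\alpha$. By subadditivity of $v\mapsto v^{1-\alpha}$, the sum in (12) is at most
$$\sum_{r=0}^np_e^r\rho(\alpha)^{n-r}\le(n+1)\max\{p_e,\rho(\alpha)\}^n.$$

The function $k_1+\alpha\delta+\mu\max\{p_e,\rho(\alpha)\}$ is convex. By (1) and (7), it is below $\mu$ at $\alpha=1/M$ and at $\alpha=1$. It is therefore at most $\mu-\gamma$ on $[1/M,1]$, for some $\gamma>0$.

Thus (12) is at most $(n+1)(1-\gamma/\mu)^n$. This is below 1 for large $n$, uniformly in $\vartheta$, and Lemma 2 applies. ∎

*3) Uncoded acknowledgements.* In Appendix A we now have $q_i=Q$ for $i\ne j$ and $q_j=p_eW_b$. So Lemma 1 holds with $c_j=c(\theta_j)$, which gives necessity in Remark 1.

For sufficiency, take $n=1$ above. Then (12) equals $\mu c(\alpha)/(\mu-k_1-\alpha\delta)$. By convexity of $c$, this is below 1 on $[1/M,1]$ whenever it is below 1 at both endpoints. ∎

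## Appendix D: Proof of Theorem 2

For each $\theta$, define the convex function
$$\psi_\theta(\alpha)=k_1+\alpha\delta+\mu p_e^\alpha H(\theta).$$
Condition (8) says that $\psi_\theta(\theta_{\max})<\mu$. Also $\psi_\theta(1)\le k_2+\mu p_e$.

*1) Necessity.* We know that (1) is necessary, so assume it. Then $\psi_\theta(1)<\mu$. If (8) fails at $\theta$, convexity gives $\psi_\theta(\alpha)\ge\mu$ for all $\alpha\le\theta_{\max}$. Hence (3) holds, and Lemma 1 applies.

*2) Sufficiency.* Condition (8) at $\theta=(1,0,\dots,0)$ is (1). The function $\theta\mapsto\psi_\theta(\theta_{\max})$ is upper semicontinuous, so it attains its maximum. By convexity in $\alpha$, there is $\gamma>0$ with
$$\psi_\theta(\alpha)\le\mu-\gamma\quad\text{for all }\theta\text{ and all }\alpha\in[\theta_{\max},1]. \tag{13}$$

*The code.* The monitor keeps a pointer $\pi$, initially 1. Whenever source $\pi$ is decoded, the pointer moves to $\pi+1$ modulo $M$.

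An action is a pair $u=(j,\mathbf a)$, where $j$ is a source and $\mathbf a\in\mathcal A^M$. Fix $n_0$ with $M^{n_0}\ge M|\mathcal A|^M$. A round has two parts.

- The gateway makes $n_0$ transmissions whose source indices spell out $u$. It ignores their control outputs.
- The gateway transmits source $j$ a further $n$ times. After each completion, the monitor sends $a_\pi$ for its current pointer $\pi$.

Let $\tau_0$ and $\tau_1$ be the durations of the two parts, and let $\mathbf y$ be the outputs of the second.

*The statistic.* Let $d(i,\pi)=(i-\pi)\bmod M$. For a constant $K\ge1$, put
$$R_{i\pi}=K^{d(i,\pi)}\,\mathrm E\big[w_i\mathbf 1\{\text{pointer}=\pi\}\mid\text{records}\big].$$
This satisfies (4). To bound $P(\xi)R'_{i\pi}$, split the round into three cases.

(a) Source $i$ is decoded. Then $w_i$ ends at most at $e^{k_2\tau}$, so this case contributes at most $K^Me^{k_2\tau}$.

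(b) Source $i$ is not decoded, but the pointer moves. The pointer cannot pass $i$, so $d(i,\cdot)$ strictly decreases. This case contributes at most $e^{k_2\tau}|R|/K$.

(c) Source $i$ is not decoded, and the pointer stays at $\pi$. The monitor then sends $a_\pi$ throughout the second part. If $j\in\{i,\pi\}$, all $n$ transmissions of that part must fail. This case contributes at most $\Gamma^u_{i\pi}R_{i\pi}$, where
$$\Gamma^u_{i\pi}=e^{k_2\tau_0+k_1\tau_1}\big(p_e^ne^{\delta\tau_1}\big)^{\mathbf 1\{j\in\{i,\pi\}\}}\,W_{a_\pi}^{\otimes n}(\mathbf y)\le e^{k_2\tau}.$$

Hence (6) holds with $\zeta=1/K$ and $C=K^M$. The functions $\Gamma^u_{i\pi}$ do not depend on $K$.

*Verification of (5).* Let $\vartheta$ be a probability vector on pairs $(i,\pi)$, and let $\theta$ be its marginal on $\pi$. Choose $j$ with $\theta_j=\theta_{\max}$, and choose $\mathbf a$ attaining $H(\theta)$.

Let $\alpha$ be the $\vartheta$-mass of the pairs with $j\in\{i,\pi\}$. Then $\alpha\ge\theta_{\max}$. By (13), the integral in (5) is
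$$\Big(\frac{\mu}{\mu-k_2}\Big)^{n_0}\Big(\frac{\mu p_e^\alpha H(\theta)}{\mu-k_1-\alpha\delta}\Big)^n\le\Big(\frac{\mu}{\mu-k_2}\Big)^{n_0}\Big(1-\frac\gamma\mu\Big)^n.$$
Choose $n$ to make this less than 1. Then take $\zeta$ from Lemma 2 and set $K=1/\zeta$. The resulting scheme is stable. ∎

## Appendix E: Derivations of Corollaries 2–4

*1) Corollary 2.* Let $\theta^{(m)}$ be uniform on the first $m$ sources. Condition (9) is (8) at these vectors, so it is necessary.

For sufficiency, we find one binary sequence that attains $H(\theta^{(m)})$ for every $m$. Suppose that $l$ minimizes $z(l/m)$. For $0\le l'\le l-1$,
$$\frac{l'}{m+1}\le\frac{l-1}{m}\le\frac{l}{m+1}\le\frac lm.$$
Since $z$ is convex and $z((l-1)/m)\ge z(l/m)$, it follows that
$$z\Big(\frac{l'}{m+1}\Big)\ge z\Big(\frac{l-1}m\Big)\ge z\Big(\frac l{m+1}\Big).$$
Symmetrically, no $l'\ge l+2$ is better than $l+1$ for the denominator $m+1$.

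We can therefore choose minimizers $l_m$ with $a_m:=l_m-l_{m-1}\in\{0,1\}$, starting from $l_0=l_1=0$. For this sequence $\mathbf a$, the function
$$k_1+\theta_1\delta+\mu p_e^{\theta_1}\sum_y\prod_iW(y|a_i)^{\theta_i}$$
is convex in $\theta$. By (9), it is below $\mu$ at every $\theta^{(m)}$.

Every nonincreasing probability vector is a convex combination of the $\theta^{(m)}$, and so satisfies (8). The other vectors follow by symmetry. ∎

*2) Corollary 3.* Restrict $W$ to two inputs for which $k_1+\mu z(\alpha)<\mu$ at some $\alpha$. For each $m$, let $l=\lceil(m-1)\alpha\rceil$. Then $l/m=(1-1/m)\alpha+v/m$ for some $v\in[0,1]$.

The function $(\beta,\alpha)\mapsto p_e^\beta z(\alpha)$ is jointly convex, and $z(v)\le1$. Hence
$$k_1+\frac\delta m+\mu p_e^{1/m}z(l/m)\le\Big(1-\frac1m\Big)\big(k_1+\mu z(\alpha)\big)+\frac1m(k_2+\mu p_e)<\mu.$$
This is (9).

Conversely, for two inputs, (9) at $m=M$ requires $k_1<\mu(1-p_e^{1/M}h_*)$. The right side tends to $\mu(1-h_*)$. ∎

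*3) Corollary 4.* Replacing $W$ by $W^{\otimes\ell}$ replaces $h$ by $h^\ell$. By Theorem 1, all pairs satisfying (1) are stabilizable with separate monitors exactly when
$$p_e^{1/M}h(1/M)^\ell\le p_e.$$
To see that this is necessary, let $k_1=k_2\uparrow p_c\mu$. Taking logarithms gives the stated bound, and $h(\alpha)=1-\alpha C_1+o(\alpha)$ gives its asymptotic form.

With a common monitor, Corollary 3 covers all of (1) as soon as $h_*^\ell\le p_e$. ∎
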